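# The Exact Approximation Threshold of Weight Design for Distributed Approximate Newton Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed approximate Newton algorithms for economic dispatch converge at a rate set by the condition number of $LHL$, where $H$ is the Hessian of the costs and $L$ is a weighted Laplacian of the communication graph. Choosing the weights is a nonconvex bilinear problem, which has so far been treated heuristically. This paper determines exactly how well it can be solved in polynomial time. Let $\kappa$ be the ratio of the largest to the smallest strong convexity constant among the agents. On every graph, one semidefinite program returns weights that are optimal up to the factor
$$K(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
Our main result is that, for every rational $\kappa>1$, achieving any smaller factor is NP-hard, even with quadratic costs and bounded degrees. The same threshold governs the squared $\mathcal H_\infty$ norm in the design of consensus networks with unequal disturbance levels. Finally, we prove that every second-order design can be converted into a first-order design whose condition number is at most nine times as large, and no larger on bipartite graphs.

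## 1 Introduction

*Motivation.* The speed of a distributed algorithm depends strongly on the weights that agents assign to their links. For first-order methods, the best weights solve a convex program. Anderson, Chang and Martínez [1] introduced weight design for a second-order method, the distributed approximate Newton algorithm (DANA). There the Laplacian multiplies the Hessian on both sides, and convexity is lost. This leaves two basic questions. How close to the best second-order weights can an efficient procedure come? And how much can those weights gain over a first-order design?

*Literature Review.* Convex weight design is available for Markov chains [2], total effective resistance [3], algebraic connectivity [4] and gradient methods for resource allocation [5]. It is also available for the $\mathcal H_\infty$ norm of a flow network whose inputs and outputs are collocated [6]. Optimal two-sided scaling is convex when the scaling matrices are diagonal [7].

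On the negative side, general bilinear matrix inequalities are NP-hard [8], as is adding a prescribed number of edges to maximize algebraic connectivity [9]. Neither result covers continuous weights on a fixed graph.

The closest work is [1], also presented in [10]. It replaces the nonconvex constraint by an approximate completion of squares, with no bound on the resulting loss. It also gives a lower bound based on two-hop sparsity, and lists the solution of the bilinear problem as future work. To our knowledge, neither an approximation guarantee nor a hardness result has been published for this problem.

Our algorithmic guarantee uses a Kantorovich-type operator inequality of Fujii, Izumino, Nakamoto and Seo [11]. Our reduction starts from Håstad's theorem on set splitting [12]. A single layer of our construction resembles the reductions for partitioning a graph into connected parts in [13, 14]. We add a recursive amplification and an electrical estimate that holds for all real nonnegative weights. Together they yield the exact constant.

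*Statement of Contributions.* We first give a semidefinite relaxation whose solution is itself a design within the factor $K(\kappa)$ of optimal (Theorem 1). The factor does not depend on the graph, its size or the upper curvature bounds. We then prove that no polynomial-time method has a better factor, for any rational $\kappa>1$, unless P = NP (Theorem 2). Thus the problem is convex when the lower curvature bounds are equal, and NP-hard under any fixed amount of heterogeneity. Both theorems also hold for $\mathcal H_\infty$ consensus design. Lastly, we show that second-order weights can improve on first-order weights by at most an absolute constant (Theorem 3).

*Organization.* Section 2 collects background, and Section 3 states the design problems. Section 4 presents the relaxation, and Section 5 proves the matching hardness result. Section 6 makes the comparison with first-order design. Section 7 gives examples, and Section 8 concludes.

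## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $M^+$ for the pseudoinverse. The eigenvalues of a symmetric matrix are $\mu_1\le\dots\le\mu_n$, and $\preceq$ is the semidefinite order. The indicator of a set $U$ is $\mathbf 1_U$, and $r(U)=\sum_{i\in U}r_i$ for a vector $r$. The projection onto $\mathbf 1^\perp$ is $P=I-\mathbf 1\mathbf 1^\top/n$.

### 2.2 Graph Theory and Flows

Let $\mathcal G=(\mathcal N,\mathcal E)$ be an undirected graph with $n$ nodes. Weights $w_e\ge0$ define a Laplacian by $z^\top Lz=\sum_{\{i,j\}\in\mathcal E}w_{ij}(z_i-z_j)^2$. We call $L$ a *design* if its edges of positive weight connect all nodes. The set of edges leaving $U\subseteq\mathcal N$ is $\partial U$.

A flow $F$ assigns a real number to each edge, relative to a fixed orientation. Its divergence is the vector of net outflows, and its energy is $\sum_eF_e^2/w_e$. Fix a *ground* node $o$. The *Green matrix* $\Gamma$ of a design is obtained by deleting row and column $o$ from $L$, inverting, and padding with zeros. The following facts are standard; see [15].

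**Lemma 1 (Electrical Networks).**

1. $L^+=P\Gamma P$. All entries of $\Gamma$ are nonnegative, and $\Gamma_{uv}=0$ if $u,v$ lie in different components of $\mathcal G-o$.
2. The number $p^\top\Gamma p$ is the least energy of a flow whose divergence equals $p$ away from $o$. If $p\ge0$, the minimizing (electrical) flow decomposes into paths ending at $o$, no two of which traverse an edge in opposite directions.
3. If $u,v$ lie in pendant trees that avoid $o$ and are attached at nodes $t,t'$, then $\Gamma_{uv}\ge\Gamma_{tt'}$.
4. If the edges of positive weight form a tree, then $\Gamma=\sum_e w_e^{-1}\mathbf 1_{V_e}\mathbf 1_{V_e}^\top$. Here $V_e$ is the set of nodes that the tree edge $e$ separates from $o$.

**Lemma 2 (Feasible Flows [16]).** *Let $c_e\ge0$ and $r(\mathcal N)=0$. There is a flow with divergence $r$ and $|F_e|\le c_e$ for all $e$ if and only if $r(U)\le c(\partial U)$ for all $U\subseteq\mathcal N$.*

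### 2.3 Squares of Ordered Matrices

**Lemma 3 (Square Roots and Squares).** *Let $S,L$ be positive definite, with $\beta I\preceq S\preceq\beta\sqrt\kappa\,I$ for some $\beta>0$.*

1. *If $S^2\preceq L^2$, then $S\preceq L$.*
2. *If $S\preceq L$, then $S^2\preceq K(\kappa)L^2$.*

*Proof.* Part 1 is the operator monotonicity of the square root [17]. Part 2 is from [11], and its proof is short. With $\beta'=\beta\sqrt\kappa$,
$$S^2\preceq(\beta+\beta')S-\beta\beta'I\preceq(\beta+\beta')L-\beta\beta'I\preceq\frac{(\beta+\beta')^2}{4\beta\beta'}L^2 .$$
The first step uses $(S-\beta I)(\beta'I-S)\succeq0$. The last uses $((\beta+\beta')L-2\beta\beta'I)^2\succeq0$. ∎

### 2.4 Set Splitting

A two-coloring *splits* a set if the set contains both colors. Håstad [12] proved that, for families of four-element sets and every $\eta>0$, it is NP-hard to distinguish families in which all sets can be split from those in which at most a fraction $7/8+\eta$ can. We need a version with bounded occurrences, which follows by the expander technique of [18].

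**Lemma 4 (Gap Set Splitting).** *There are constants $b_0$ and $\theta\in(0,1)$ with the following property. Given sets $X_1,\dots,X_m$ of size two or four, with each element in at most $b_0$ sets, it is NP-hard to distinguish:*

- **Yes:** *some coloring splits every set;*
- **No:** *every coloring splits at most $\theta m$ sets.*

*Proof.* Start from Håstad's theorem with the fraction $9/10$. Replace each element by one copy per occurrence. On these copies, place a bounded-degree multigraph in which every subset $U$ containing at most half of the copies has at least $|U|$ outgoing edges. Such expanders can be built in polynomial time. For each expander edge $\{u,u'\}$, add a new element $z$ and the sets $\{u,z\}$ and $\{z,u'\}$. The number of sets grows by a constant factor, and a coloring that splits all old sets extends to one that splits all new sets.

Conversely, take a coloring of the new instance, and give each old element the majority color of its copies. Suppose there are $j$ minority copies in total. Then at least $j$ two-element sets are unsplit, while recoloring these copies affects at most $j$ four-element sets. So the new instance has at least as many unsplit sets as the old one has under the majority coloring. ∎

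## 3 Problem Statement

The economic dispatch problem without box constraints is
$$\mathcal P1:\qquad\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=d .$$

**Assumption 1 (Network and Costs).** The graph is connected, $n\ge2$, and $0<\delta_i\le f_i''\le\Delta_i$ for given rational numbers $\delta_i,\Delta_i$.

Let $H_\delta=\operatorname{diag}(\delta)$, $H_\Delta=\operatorname{diag}(\Delta)$ and $H=\nabla^2f(x)$. From a feasible point, DANA with truncation order $q$ and unit step performs
$$x^+=x-L\sum_{j=0}^q(I-LHL)^jL\,\nabla f(x).$$
The design problem of [1], called $\mathcal P3$ there, is
$$\mathcal P2:\qquad\min_{\varepsilon,\,L}\ \varepsilon\quad\text{subject to}\quad(1-\varepsilon)P\preceq LH_\delta L,\qquad LH_\Delta L\preceq(1+\varepsilon)P .$$
The best multiple of a given design attains $\varepsilon=(\chi-1)/(\chi+1)$, where
$$\chi(L)=\frac{\mu_n(LH_\Delta L)}{\mu_2(LH_\delta L)} .$$
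Hence $\mathcal P2$ amounts to minimizing $\chi$. We write $\chi^\star$ for the infimum and set $\kappa=\max_i\delta_i/\min_i\delta_i$.

**Remark 1 (Meaning of the Objective).** For quadratic costs, one iteration multiplies the error $x-x^\star$ by $(I-L^2H)^{q+1}$. Its worst-case contraction factor is therefore $\varepsilon^{q+1}$, and it uses $2(q+1)$ multiplications by $L$. Count each multiplication as one communication round. The number of rounds per reduction of the error by a factor $\mathrm e$ is then $2/\ln(1/\varepsilon)$, which lies in $[\chi-1,\chi]$ for every $q$. An approximation ratio for $\chi$ is thus a ratio of running times.

We treat a second problem alongside $\mathcal P2$. Consider the consensus network $\dot x=-Lx+\Sigma u$, with disturbance $u$ and disagreement output $Px$. Here $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma_i>0$ and $\sigma_i^2$ rational. Diagonalizing $L$ shows that the gain is largest at zero frequency, so the $\mathcal H_\infty$ norm equals $\|L^+\Sigma\|$. Minimizing its square under the budget $w(\mathcal E)\le1$ is equivalent to
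$$\mathcal P3:\qquad\min_L\ \psi(L)=w(\mathcal E)^2\,\|L^+\Sigma\|^2 .$$
We write $\psi^\star$ for the infimum, and for this problem we set $\kappa=\max_i\sigma_i^2/\min_i\sigma_i^2$. When $\kappa=1$, this is Fiedler's problem of maximizing algebraic connectivity [4].

Both objectives have the form
$$\Phi(L)^2\,\|L^+S\|^2,\tag{1}$$
with the following data.

| Problem | $\Phi(L)$ | $S^2$ |
|---|---|---|
| $\mathcal P2$ | $\Vert H_\Delta^{1/2}L\Vert$ | $(PH_\delta P)^+$ |
| $\mathcal P3$ | $w(\mathcal E)$ | $P\Sigma^2P$ |

For $\mathcal P2$, this follows from $(LH_\delta L)^+=L^+(PH_\delta P)^+L^+$. In both cases $S\succeq0$ has kernel $\operatorname{span}(\mathbf 1)$, and its condition number on $\mathbf 1^\perp$ is at most $\sqrt\kappa$.

## 4 Weight Design by Semidefinite Programming

### 4.1 Formulation of the Relaxation

The objective (1) is invariant under scaling of $L$. We may therefore minimize $\Phi$ subject to $\|L^+S\|\le1$, which is the nonconvex constraint $L^2\succeq S^2$. Taking square roots gives
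$$\mathcal P4:\qquad\min_{w\ge0}\ \Phi(L)\quad\text{subject to}\quad L\succeq S .$$
This is a semidefinite program. For $\mathcal P2$, the condition $\Phi(L)\le t$ reads
$$\begin{bmatrix}tI&L\\L&tH_\Delta^{-1}\end{bmatrix}\succeq0 .$$
Every feasible $L$ is a design, so no rounding is needed.

### 4.2 Performance Guarantee

**Theorem 1 (Approximation Within the Kantorovich Ratio).** *Let $L^\star$ solve $\mathcal P4$ for the data of $\mathcal P2$, with value $t_\star$. Then*
$$t_\star^2\le\chi^\star\le\chi(L^\star)\le K(\kappa)\,t_\star^2 .$$
*For the data of $\mathcal P3$, the same holds with $\psi$ in place of $\chi$. In either case, a design within the factor $(1+\eta)K(\kappa)$ of optimal can be found in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* We apply Lemma 3 on $\mathbf 1^\perp$. Scale any design so that $\|L^+S\|=1$. Then $L^2\succeq S^2$, hence $L\succeq S$, and its objective $\Phi(L)^2$ is at least $t_\star^2$. Conversely, $L^\star\succeq S$ gives $S^2\preceq K(\kappa)(L^\star)^2$, that is, $\|(L^\star)^+S\|^2\le K(\kappa)$.

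For the running time, replace $S$ by a rational matrix between $S$ and $(1+\eta')S$, where $\eta'$ is a small multiple of $\eta$. This raises $t_\star$ by at most the factor $1+\eta'$. A multiple of the unit-weight Laplacian, with polynomial bit size, is strictly feasible on $\mathbf 1^\perp$. Moreover, a bound on $\Phi$ bounds all weights. The ellipsoid method [19] therefore applies. ∎

**Remark 2 (Exact Solution).** Since $K(1)=1$, the relaxation solves $\mathcal P2$ exactly whenever the $\delta_i$ are equal, whatever the $\Delta_i$ are. This includes the setting of [1, Remark 2], in which only global curvature bounds are known.

## 5 Optimality of the Ratio

### 5.1 The Hardness Result

**Theorem 2 (The Kantorovich Ratio Cannot Be Improved).** *There is an absolute constant $d_0$ with the following property. Fix a rational $\kappa>1$ and a number $\alpha$ with $1\le\alpha<K(\kappa)$. Given a connected graph of maximum degree at most $d_0$, curvatures $\delta_i=\Delta_i\in\{1,\kappa\}$ and a rational $\tau>0$, it is NP-hard to distinguish*
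$$\chi^\star\le\tau\qquad\text{from}\qquad\chi^\star>\alpha\tau .$$
*The same holds for $\psi^\star$, with $\sigma_i^2\in\{1,1/\kappa\}$. If $\kappa$ is part of the input, both statements hold with $\alpha=n^c$ for an absolute constant $c>0$.*

The objective of a given design can be evaluated in polynomial time to any accuracy. So the theorem also rules out finding a design with ratio $\alpha$, unless P = NP. The rest of this section proves it.

### 5.2 Construction of the Network

Fix an instance $X_1,\dots,X_m$ of Lemma 4 and an integer $k\ge1$. Put $\rho=\theta^k$ and $s=\sqrt\kappa$.

We define graphs $C_0,\dots,C_k$, each with two distinguished nodes called *ports*. The graph $C_0$ consists of two isolated nodes, an *$A$-terminal* and a *$B$-terminal*. They form a *pair* and are also its ports. We obtain $C_j$ from $C_{j-1}$ in three steps.

1. Take $m$ disjoint copies of $C_{j-1}$. Add one new node, called a *switch*, for each element of $X_1\cup\dots\cup X_m$.
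2. Join both ports of the $i$th copy to every switch in $X_i$.
3. Add two balanced binary trees, each with one leaf per switch. Join each switch to its leaf in both trees. The two roots are the ports of $C_j$.

The *core* $C_k$ contains $T=m^k$ pairs. Let $\nu=O(m^k)$ be its number of nodes, and set $N=T\nu^2$. We complete the graph $\mathcal G$ as follows.

- Add a ground node $o$, and join it to each port of the core by a path with $\nu$ edges. These two paths are the *feeders*.
- To each $A$-terminal, attach a pendant balanced binary tree with $\lceil s\nu^2\rceil$ new nodes. Their union is $A$.
- To each $B$-terminal, attach such a tree with $\nu^2$ new nodes. Their union is $B$.
- To $o$, attach such a tree $Z$ with $\lceil\sqrt\nu\,\rceil N$ new nodes.

The graph has polynomial size, and its maximum degree is at most $d_0=\max\{6,2b_0+2\}$. Let $H$ be diagonal, equal to $\kappa$ on $A$ and to $1$ elsewhere. Set $H_\delta=H_\Delta=H$ and $\Sigma=H^{-1/2}$.

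Asymptotic notation below refers to $m\to\infty$ with $k$ fixed, and is uniform over $1<s\le\nu^{1/10}$. In particular,
$$sN\le|A|=(1+o(1))sN,\qquad|B|=N,\qquad n=(1+o(1))|Z|=(1+o(1))\sqrt\nu\,N .$$
To handle both problems together, define
$$\gamma(L)=\sup_{0\ne y\perp\mathbf 1}\frac{\|L^+y\|}{\|H^{1/2}y\|}.$$
This equals $\|L^+S\|$ for the matrix $S$ of $\mathcal P2$. Dropping the condition $y\perp\mathbf 1$ gives $\|L^+\Sigma\|$. Hence
$$\sqrt{\chi(L)}=\|H^{1/2}L\|\,\gamma(L),\qquad\gamma(L)\le\|L^+\Sigma\| .\tag{2}$$

### 5.3 Analysis of Yes Instances

**Lemma 5 (A Design That Separates the Two Classes).** *For a Yes instance,*
$$\sqrt{\chi^\star}\le(4+o(1))\,\nu N,\qquad\sqrt{\psi^\star}\le(2+o(1))\,\nu^2N .$$

*Proof.* Color the $A$-terminals red and the $B$-terminals blue. At every level, color the switches by a coloring that splits all sets. Color one of the two trees of step 3 red and the other blue. Each port of each inner copy is then adjacent to a switch of its own color, and that switch is adjacent to the next tree of that color. So each color class of the core has a spanning tree of depth $O(\log\nu)$, rooted at a port of the core.

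Together with the feeders and pendant trees, these form a spanning tree of $\mathcal G$ rooted at $o$. Let $\Lambda=O(\log\nu)$ be the largest number of non-feeder edges on a tree path to $o$, and let $\omega=\nu^{-1/4}$. Give weight $1$ to the feeder edges, weight $\omega|V_e|/(n\Lambda)$ to every other tree edge $e$, and weight $0$ to the remaining edges.

Each node lies in $V_e$ for at most $\Lambda$ non-feeder edges. These edges therefore have total weight at most $\omega$, and their Laplacian has norm at most $2\omega$. The feeders form a single path on which $H=I$, and its Laplacian has norm at most $4$. Thus
$$w(\mathcal E)\le2\nu+\omega,\qquad\|H^{1/2}L\|\le4+2s\omega=4+o(1).\tag{3}$$

We now apply Lemma 1(4). Since $\mathbf 1_{V_e}\mathbf 1_{V_e}^\top\preceq|V_e|\operatorname{diag}(\mathbf 1_{V_e})$, the contribution of the non-feeder edges to $\Gamma$ has norm at most
$$n\Lambda^2/\omega=O(\nu^{3/4}N\log^2\nu)=o(\nu N).$$
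For an edge of the feeder at the red port, $V_e$ consists of $A$ and at most $2\nu$ other nodes. Therefore
$$\|\mathbf 1_{V_e}\mathbf 1_{V_e}^\top-\mathbf 1_A\mathbf 1_A^\top\|\le2\sqrt{2\nu|A|}+2\nu=o(N).$$
The same holds with $B$ on the other feeder. Consequently,
$$\|\Gamma-\Gamma_0\|=o(\nu N),\qquad\text{where }\ \Gamma_0=\nu(\mathbf 1_A\mathbf 1_A^\top+\mathbf 1_B\mathbf 1_B^\top).$$
Using $L^+=P\Gamma P$ and $\|\Sigma\|\le1$, we get
$$\|L^+\Sigma\|\le\|\Gamma_0\Sigma\|+\frac{\|\Gamma_0\mathbf 1\|}{\sqrt n}+o(\nu N).$$
The first term equals $\nu\max\{|A|/s,|B|\}=(1+o(1))\nu N$. The second is $O(\nu Ns^{3/2}\nu^{-1/4})=o(\nu N)$. Combining this with (2) and (3) proves the lemma. ∎

### 5.4 Analysis of No Instances

We must now bound the objective of every design. We begin with a combinatorial statement. Given a two-coloring of the nodes of $C_j$, call a pair *separated in $C_j$* if its terminals have different colors and each is joined to a port of $C_j$ by a monochromatic path in $C_j$.

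**Lemma 6 (Few Pairs Are Separated).** *For a No instance, every two-coloring of $C_j$ has at most $(\theta m)^j$ separated pairs.*

*Proof.* The case $j=0$ is clear. Consider a pair in the $i$th copy of $C_{j-1}$ that is separated in $C_j$. Each of its two paths first leaves that copy along an edge from a port of the copy to a switch in $X_i$. Hence the pair is separated in the copy, and the coloring of the switches splits $X_i$. At most $\theta m$ indices $i$ have the latter property, so the claim follows by induction. ∎

The next lemma passes from colorings to arbitrary weights. Let $a$ and $b$ be the uniform probability vectors on the $A$-terminals and the $B$-terminals. For positive weights, let $R_i=\sum_{e\in\text{feeder }i}1/w_e$ and $R=(1/R_1+1/R_2)^{-1}$.

**Lemma 7 (The Two Classes Are Electrically Coupled).** *For a No instance and any positive weights,*
$$a^\top\Gamma a\ge R,\qquad b^\top\Gamma b\ge R,\qquad a^\top\Gamma b\ge(1-\rho)^2R .$$

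*Proof.* Pendant trees carry no current when current is injected at terminals. We may therefore work in the graph formed by the core and the feeders. A unit flow from the core to $o$ has energy at least $R$ on the feeders, which gives the first two bounds.

Put $p=(a+b)/2$ and $r=(a-b)/2$, so that
$$a^\top\Gamma b=p^\top\Gamma p-r^\top\Gamma r .\tag{4}$$
Let $J$ be the electrical flow for $p$, and decompose it into paths as in Lemma 1(2). The paths starting at any one terminal carry a total of $1/(2T)$. The feeder currents toward $o$ satisfy $I_1,I_2\ge0$ and $I_1+I_2=1$.

Give each core edge the capacity $c_e=|J_e|$. Give each edge of feeder $i$ the capacity $\bar I_i=\min\{I_i,\rho/2\}$. We claim that
$$r(U)\le c(\partial U)\qquad\text{for every node set }U.\tag{5}$$

**Case 1:** $c_e=|J_e|$ for all $e\in\partial U$. Let $U'$ be whichever of $U$ and its complement avoids $o$. The net flow of $J$ out of $U'$ is $p(U')$. Since $|r|=p$ entrywise and $r$ sums to zero,
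$$c(\partial U)\ge p(U')\ge|r(U')|=|r(U)| .$$

**Case 2:** $c_e<|J_e|$ for some $e\in\partial U$. Then $e$ is a feeder edge of capacity $\rho/2$. Color the core according to membership in $U$. Let $M$ be the number of pairs whose $A$-terminal is in $U$ and whose $B$-terminal is not. Then $r(U)\le M/(2T)$.

By Lemma 6, at least $M-\rho T$ of these pairs are not separated. Each such pair has a terminal with no monochromatic path to a port of the core. Every path of the decomposition that starts at this terminal must use a core edge of $\partial U$. Since $|J_e|$ is the total amount carried by the paths through $e$, the core edges of $\partial U$ have capacity at least $(M-\rho T)/(2T)$. Adding the feeder edge gives $c(\partial U)\ge M/(2T)$, which proves (5).

By Lemma 2, some flow with divergence $r$ respects these capacities. Lemma 1(2) then gives
$$r^\top\Gamma r\le\sum_{e\in\text{core}}\frac{J_e^2}{w_e}+\sum_{i=1}^2R_i\bar I_i^2,\qquad p^\top\Gamma p=\sum_{e\in\text{core}}\frac{J_e^2}{w_e}+\sum_{i=1}^2R_iI_i^2 .$$
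The core terms cancel in (4), whatever the core weights are. Since $0\le\bar I_i\le I_i$,
$$a^\top\Gamma b\ge\sum_iR_i(I_i^2-\bar I_i^2)\ge\sum_iR_i(I_i-\bar I_i)^2\ge R\Big(\sum_i(I_i-\bar I_i)\Big)^2\ge(1-\rho)^2R .$$
The third step is the Cauchy–Schwarz inequality. ∎

**Lemma 8 (Every Design Pays the Kantorovich Factor).** *For a No instance,*
$$\sqrt{\chi^\star}\ge(4-o(1))(1-\rho)^2\sqrt{K(\kappa)}\;\nu N,\qquad\sqrt{\psi^\star}\ge(2-o(1))(1-\rho)^2\sqrt{K(\kappa)}\;\nu^2N .$$

*Proof.* Both objectives are continuous on the set of designs, so it suffices to consider positive weights. Put $M_1=|A|+|B|$ and $M_2=|A|/\kappa+|B|$, and define
$$x=\mathbf 1_A+\mathbf 1_B-\frac{M_1}{|Z|}\mathbf 1_Z,\qquad y=\frac1\kappa\mathbf 1_A+\mathbf 1_B-\frac{M_2}{|Z|}\mathbf 1_Z .$$
Both vectors are orthogonal to $\mathbf 1$. Since $M_2\le M_1=o(|Z|)$, we have $\|x\|^2=(1+o(1))M_1$ and $y^\top Hy=(1+o(1))M_2$.

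By Lemma 1(1), the entries of $\Gamma$ between $A\cup B$ and $Z$ vanish, and the block $Z\times Z$ contributes nonnegatively to $x^\top\Gamma y$. The pendant trees within each class have equal sizes, so Lemma 1(3) gives $\mathbf 1_A^\top\Gamma\mathbf 1_B\ge|A||B|\,a^\top\Gamma b$. The analogous bounds hold for the blocks $A\times A$ and $B\times B$. Lemma 7 now yields
$$x^\top L^+y=x^\top\Gamma y\ge(1-\rho)^2R\,M_1M_2 .$$
Also, $M_1M_2\ge(s+1)(1+1/s)N^2=4K(\kappa)N^2$. Dividing by $\|x\|\,\|H^{1/2}y\|$, we obtain
$$\gamma(L)\ge(2-o(1))(1-\rho)^2\sqrt{K(\kappa)}\,NR .\tag{6}$$

Let $w_F$ be the total weight of the two feeders. By Cauchy–Schwarz, $1/R_i$ is at most the weight of feeder $i$ divided by $\nu^2$. Hence $R\ge\nu^2/w_F$. Together with $w(\mathcal E)\ge w_F$, (2) and (6), this proves the bound on $\psi^\star$.

For $\chi^\star$, let $z$ alternate between $1$ and $-1$ along the $2\nu+1$ nodes of the feeders and vanish elsewhere. Then $z^\top Lz\ge4w_F$. Since $H\succeq I$,
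$$\|H^{1/2}L\|\ge\|L\|\ge\frac{4w_F}{2\nu+1},\qquad\text{so}\qquad\|H^{1/2}L\|\,R\ge(2-o(1))\,\nu .$$
Combining this with (2) and (6) proves the bound on $\chi^\star$. ∎

*Proof of Theorem 2.* Choose $k$ and a rational $\eta>0$ such that
$$(1-\theta^k)^4K(\kappa)>(1+\eta)^2\alpha .$$
Take $\tau=16(1+\eta)\nu^2N^2$ for $\chi^\star$, and $\tau=4(1+\eta)\nu^4N^2$ for $\psi^\star$. For all sufficiently large $m$, Lemma 5 shows that the optimum is at most $\tau$ for Yes instances. Lemma 8 shows that it exceeds $\alpha\tau$ for No instances. Smaller instances can be decided directly. The reduction takes polynomial time because $k$ is fixed.

If $\kappa$ is part of the input, take $k=1$, $\eta=1$ and $s=\lfloor\nu^{1/10}\rfloor$. Since $K(\kappa)\ge s/4$ and $n=O(\nu^{7/2})$, the same lemmas give a gap of $\Omega(n^{1/35})$. ∎

### 5.5 Interpretation of the Result

A good design gives the agents of high curvature and those of low curvature separate routes to the rest of the network. Each slow mode of $L$ then involves only one class, and the relaxation loses nothing in the limit. In a No instance, the two classes are forced to share a slow mode. The proportion $|A|:|B|\approx\sqrt\kappa:1$ makes that mode the extremal case of Lemma 3(2). Avoiding any fixed part of this loss requires solving the set splitting instance.

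## 6 Comparison with First-Order Weight Design

The weighted gradient method of [5] is $x^+=x-W\nabla f(x)$. For a design $W$, its condition number is
$$\chi_1(W)=\frac{\mu_n(H_\Delta^{1/2}WH_\Delta^{1/2})}{\mu_2(H_\delta^{1/2}WH_\delta^{1/2})},$$
and this can be minimized by semidefinite programming. Applying the same formula to $L^2$ gives $\chi(L)=\chi_1(L^2)$. Since $L^2$ reaches two hops, one might expect it to bypass agents of high curvature and so gain an unbounded factor. The next result rules this out.

**Theorem 3 (Second-Order Weights Gain at Most a Constant).** *For every design $L$, there is a design $W$ on the same edges with $\chi_1(W)\le9\chi(L)$. If $\mathcal G$ is bipartite, then $\chi_1(W)\le\chi(L)$.*

*Proof.* Let $D$ be the diagonal part of $L$, and let $Q=2D-L$ be the signless Laplacian. Put $\lambda=\|H_\Delta^{1/2}Q\|^2$. Taking the diagonal part of a matrix does not increase its norm, so
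$$\lambda\le9\|H_\Delta^{1/2}L\|^2 .$$
On a bipartite graph, $Q$ is obtained from $L$ by conjugation with a diagonal sign matrix. In that case $\lambda=\|H_\Delta^{1/2}L\|^2$.

The matrix $H_\Delta Q^2$ is nonnegative and irreducible, with spectral radius $\lambda$. Let $u>0$ be its Perron vector, and let $v=Qu$. Then
$$v_i=\sum_jw_{ij}(u_i+u_j),\qquad\sum_jw_{ij}(v_i+v_j)=\frac{\lambda u_i}{\Delta_i}.$$
Define $W$ to be the Laplacian with weights $w_{ij}(v_i+v_j)/(u_i+u_j)$. By Cauchy–Schwarz,
$$(Lz)_i^2\le v_i\sum_jw_{ij}\frac{(z_i-z_j)^2}{u_i+u_j}.$$
Summing over $i$ gives $L^2\preceq W$. Hence the denominator of $\chi_1(W)$ is at least $\mu_2(LH_\delta L)$.

Next, $(z_i-z_j)^2/(u_i+u_j)\le z_i^2/u_i+z_j^2/u_j$. Therefore
$$z^\top Wz\le\sum_i\frac{z_i^2}{u_i}\sum_jw_{ij}(v_i+v_j)=\lambda\,z^\top H_\Delta^{-1}z ,$$
so the numerator of $\chi_1(W)$ is at most $\lambda$. ∎

In the setting of Remark 1, the optimally scaled gradient method needs at most $\chi_1/2$ rounds per factor $\mathrm e$. If DANA needs $t$ rounds, the gradient method with the weights above needs at most $4.5(t+1)$. On bipartite graphs, which include trees and grids, it needs at most $(t+1)/2$.

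## 7 Examples and Discussion

The guarantee of Theorem 1 is close to one for moderate heterogeneity. For three parameter ranges used in the experiments of [1], it gives the following ratios on every topology.

| Range of $\delta_i$ | Bound on $\kappa$ | Guaranteed ratio |
|---|---|---|
| $[0.8,1.2]$ | $1.5$ | below $1.011$ |
| $[1,4]$ | $4$ | $1.125$ |
| $[0.2,5]$ | $25$ | $1.8$ |

The value $t_\star^2$ also certifies the optimum to within $K(\kappa)$. The two-hop lower bound of [1] has no such guarantee. On a star with $n\ge3$ nodes and $H_\delta=H_\Delta=I$, all nodes are within two hops of each other, so that bound gives only $\chi^\star\ge1$. Here $\mathcal P4$ is exact, and by convexity and symmetry it has a solution with equal weights. Its value gives $\chi^\star=n^2$.

The same equal weights have $\chi_1=n$. So first-order design can be better than second-order design by an unbounded factor, while Theorem 3 bounds the gain in the other direction.

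## 8 Conclusion and Future Work

Unless P = NP, the threshold for polynomial-time approximation of second-order Laplacian weight design is exactly $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, and one semidefinite program attains it. For the $\mathcal H_\infty$ norm of a consensus network, the threshold is the square root of this number. That is the ratio of the arithmetic to the geometric mean of the largest and smallest disturbance levels.

Two questions remain open. Our hardness proof uses nonnegative weights, as the problem of [1] requires, and we do not know the threshold when negative weights are allowed. We also do not know whether the constant $9$ in Theorem 3 can be lowered to $1$ on all graphs.
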